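# A sharp discrepancy condition for least squares regression on nested polynomial subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is estimated from a fixed design by least squares on the first $m$ of a given sequence of basis functions. Cox (1988) approximated the bias and variance by their analogs for a limiting design, uniformly in $m\le M_n$. We obtain these approximations, in his norms of nonnegative index, under a weaker hypothesis. We then determine how fast $M_n$ may grow for regression on downward closed sets of monomials in a fixed number of variables, when the limiting density is comparable to a product of identical beta densities. If the index sets grow regularly and $D_n\to0$ is not too small, the approximations hold for all designs of discrepancy $O(D_n)$ if and only if $D_nR_{M_n}\to0$, where $R_m$ is explicit. When the larger beta parameter is at least 1, $R_m$ has the order of the maximum of the reciprocal Christoffel function. Otherwise it is determined by pairs of multi-indices and can be much larger. We also disprove a conjecture of Cox about the variance.

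*Key words and phrases.* Polynomial regression, fixed design, bias approximation, star discrepancy, downward closed sets, Marcinkiewicz–Zygmund inequality.

## 1. Introduction

Consider observations

$$y_{ni}=\theta_*(x_{ni})+\varepsilon_{ni},\qquad 1\le i\le n,$$

taken at nonrandom points of $\mathbb R^d$. The errors are uncorrelated and $\mathbb R^q$ valued, with mean zero and covariance $\sigma^2K(x_{ni})^{-1}$, where $K$ is known and positive definite. Let $\theta_{nm}$ be the $K$-weighted least squares estimate in $\Lambda_m=\operatorname{span}\{\psi_1,\dots,\psi_m\}$. Write $P_X^{(n)}$ for the empirical distribution of the design and $P_X$ for its limit, and put

$$\langle\theta,\zeta\rangle_0=\int\theta^{\mathsf T}K\zeta\,dP_X,\qquad(\theta,\zeta)_n=\int\theta^{\mathsf T}K\zeta\,dP_X^{(n)}.$$

The $\psi_\nu$ are assumed to have finite norm and to be linearly independent for the first inner product. Orthonormalizing them gives functions $\varphi_\nu$ and a scale of norms $\|\theta\|_\rho^2=\sum_\nu\nu^\rho\langle\theta,\varphi_\nu\rangle_0^2$.

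Theorems 2.2 and 2.3 of Cox (1988) show that, in these norms, the bias operator and the variance of $\theta_{nm}$ can be computed to first order from $P_X$, uniformly in $m\le M_n$. The main hypotheses are

$$|\langle\theta,\varphi_\nu\rangle_0-(\theta,\varphi_\nu)_n|\le\sum_{i=1}^Jk_{ni}\nu^{\rho_i/2}\|\theta\|_{\tau_i},\tag{1.1}$$

$$\sum_{i=1}^Jk_{ni}M_n^{(\rho_i+\tau_i+1)/2}\to0.\tag{1.2}$$

For polynomial regression, Cox derived them from a bound on $D(P_X^{(n)},P_X)$. Here $D$ is the supremum distance between distribution functions, also called the star discrepancy. This leaves the question of the largest range of $m$ that such a bound can guarantee.

The results have the following form. Theorem 2.1 replaces (1.1) and (1.2), for any basis, by a condition on quadratic forms. Its proof is elementary. The main work is in Theorems 2.2 and 2.3, which treat downward closed sets of monomials on $[0,1]^d$, with $d$ fixed, and a limiting density comparable to a product of beta$(a,b)$ densities. They show that the product of the discrepancy and an explicit quantity $R_m$ governs the approximations. For regularly growing models the resulting condition is necessary and sufficient, with no logarithmic gap. Necessity refers to the worst design with a given discrepancy bound. That bound must be at least of order $n^{-1}$ if $d=1$, and of order $n^{-1}(\log n)^{d-1/2}$ otherwise.

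Most later work concerns independent random designs. There the Gram matrix converges if $n^{-1}\log m\,\sup_x\sum_{\nu\le m}\varphi_\nu(x)^2\to0$; see Belloni, Chernozhukov, Chetverikov and Kato (2015) and Cohen, Davenport and Leviatan (2013). Chkifa et al. (2015) treat downward closed sets, and Xu and Zhang (2024) give lower bounds in one variable.

For fixed designs, Adcock, Platte and Shadrin (2019) found the stability threshold in one variable for points at the quantiles of a Jacobi weight. Their exponent agrees with the case $p=1$ of Example 1. Zhou, Narayan and Xu (2014) analyze a special multivariate point set.

The closest work is that of Migliorati and Nobile (2015), who used the Koksma–Hlawka inequality to prove stability at low-discrepancy points for uniform $P_X$. They need $n$ of order $m^2$, up to logarithms, for tensor product spaces. For general downward closed sets they need a more demanding condition, which they describe as probably not optimal. We start from the same inequality. Example 2 shows that the quadratic condition suffices for all downward closed sets.

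The claims in the following examples are proved in Section 3. "The approximations" means properties (B$_\rho$) and (V) of Section 2, and $h=\max\{a,b,1/2\}$.

**Example 1.** Take polynomial regression in one variable, with constant error variance and $P_X$ comparable to beta$(a,b)$. Let $0<p\le1$ and $\rho>2h$. The approximations hold for all designs of discrepancy $O(n^{-p})$ if and only if

$$M_n=o(n^{p/(2h)}).$$

Cox's exponent, for an exact beta limit, is $2p/(4h+1)$. For the uniform limit with $p=1$, the exponent thus rises from $2/5$ to $1/2$. For the arcsine limit it rises from $2/3$ to $1$.

**Example 2.** Now let $d\ge2$, with $P_X$ comparable to a product of beta$(a,b)$ laws and discrepancy $O(D_n)$. For every nested family of downward closed sets, the approximations hold for $\rho>2\max(h,1)$ provided

$$D_nM_n^{2\max(h,1)}\to0.$$

For uniform $P_X$ and any design of discrepancy $O(n^{-1}\log^{d-1}n)$, it therefore suffices that $M_n^2\log^{d-1}n=o(n)$.

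For the three standard families below, let $D_n\to0$ with $nD_n\ge(\log n)^{d-1/2}$. The necessary and sufficient condition is $D_nR_{M_n}\to0$, where $R_m$ has the order shown and $\rho$ exceeds the power of $m$ shown.

| Models | $h\ge1$ | $h<1$ |
|---|---|---|
| Total degree | $m^{2h}$ | $m^{2h}$ |
| Hyperbolic cross | $m^{2h}/(\log m)^{(2h-1)(d-1)}$ | $m^2/(\log m)^{2(d-1)}$ |
| Additive | $m^{2h}$ | $m^2$ |

An additive model with an arcsine limit thus requires $D_nM_n^2\to0$, although $\sup_x\sum_{\nu\le m}\varphi_\nu(x)^2$ is only of order $m$.

**Example 3.** In his Remark 4.1(a), Cox conjectured that the variance approximation remains true when the term $+1$ is deleted from the exponent in (1.2). This fails already for Fourier series regression with a uniform limit. There are designs satisfying (1.1), and (1.2) with $+1$ replaced by any smaller number, for which the variance at $m=M_n$ grows faster than every power of $n$.

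## 2. Statement of main results

Let $\Lambda(\rho)$ be the completion of $\bigcup_m\Lambda_m$ in $\|\cdot\|_\rho$. Let $\|\cdot\|_{\rho,\tau}$ be the operator norm from $\Lambda(\rho)$ to $\Lambda(\tau)$. Denote by $\Pi_m$ and $\Pi_{nm}$ the projections onto $\Lambda_m$ for $\langle\cdot,\cdot\rangle_0$ and $(\cdot,\cdot)_n$. The bias is $(I-\Pi_{nm})\theta_*$, and

$$\|I-\Pi_m\|_{\rho,\tau}=(m+1)^{-(\rho-\tau)/2},\qquad\tau\le\rho.$$

We study two properties. Each includes the requirement that $\theta_{nM_n}$ be unique for large $n$.

**(B$_\rho$)** For every $\tau\in[0,\rho]$,
$$\max_{m\le M_n}\frac{\|\Pi_{nm}-\Pi_m\|_{\rho,\tau}}{\|I-\Pi_m\|_{\rho,\tau}}\to0.$$

**(V)** Uniformly in $m\le M_n$ and in all Hilbertian seminorms $\|\cdot\|$ on $\Lambda_m$,
$$E\|\theta_{nm}-E\theta_{nm}\|^2=(1+o(1))\,\sigma^2n^{-1}\sum_{\nu\le m}\|\varphi_\nu\|^2.$$

The choice $\|\cdot\|_\tau$ in (V) gives Cox's variance formula. Other choices give the variance of any linear functional, such as a derivative at a point.

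Let $G_{nm}$ be the matrix with entries $(\varphi_\nu,\varphi_{\nu'})_n$, $\nu,\nu'\le m$. Let $\delta_n(m)$ be the spectral norm of $G_{nm}-I$, which is nondecreasing in $m$. When evaluation at the design points is bounded on $\Lambda(\rho)$, put

$$\gamma_n(m)=(m+1)^{\rho/2}\sup\{|(\zeta,\theta)_n|:\zeta\in\Lambda_m,\ \Pi_m\theta=0,\ \|\zeta\|_0=\|\theta\|_\rho=1\}.$$

**Assumption A.** (i) For each positive integer $k$, $\delta_n(kM_n)\to0$. (ii) There are $s>0$ and $C$ such that $\delta_n(kM_n)\le Ck^s$ for all $k$ and $n$.

**Theorem 2.1.** (a) *If $\delta_n(m)<1$ and evaluation at the design points is bounded on $\Lambda(\rho)$, then for $0\le\tau\le\rho$,*

$$\|\Pi_{nm}-\Pi_m\|_{\rho,\tau}\le\frac{\gamma_n(m)}{1-\delta_n(m)}\|I-\Pi_m\|_{\rho,\tau}.$$

(b) *Property* (V) *holds if and only if $\delta_n(M_n)\to0$.*

(c) *Assumption A implies* (V), *and* (B$_\rho$) *for every $\rho>s$.*

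Suppose that (1.1) holds with $\rho_i\ge0$ and $0\le\tau_i\le\rho$. The absolute coefficients of a unit vector of $\Lambda_m$ sum to at most $m^{1/2}$, so

$$\max\{\delta_n(m),\gamma_n(m)\}\le\sum_ik_{ni}(m+1)^{(\rho_i+\tau_i+1)/2}.$$

For such exponents and $\tau\ge0$, parts (a) and (b) therefore contain Cox's two approximations.

We turn to polynomials. A set $L\subset\{0,1,\dots\}^d$ is *downward closed* if $\alpha\in L$ and $\beta\le\alpha$ coordinatewise imply $\beta\in L$. Let $\mathcal P_L=\operatorname{span}\{x^\alpha:\alpha\in L\}$. Let $\mu$ be the beta$(a,b)$ law, $a,b>0$, and let $w$ be its density.

**Assumption P.** (i) $q=1$, $K=1$, the designs lie in $[0,1]^d$, and $c_0\mu^d\le P_X\le c_0^{-1}\mu^d$ for some $c_0\in(0,1]$.

(ii) $\psi_\nu(x)=x^{\alpha(\nu)}$, and each $L_m=\{\alpha(1),\dots,\alpha(m)\}$ is downward closed.

The density of $P_X$ need not be continuous or of product form. Define

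$$r(\alpha,\beta)=\prod_{i=1}^d\{1+\max(\alpha_i,\beta_i)\}\{1+\min(\alpha_i,\beta_i)\}^{2h-1},$$

$$R(L)=\begin{cases}\displaystyle\sum_{\alpha\in L}\prod_{i=1}^d(1+\alpha_i)^{2h-1},&h\ge1,\\[3mm]\displaystyle\max_{\alpha,\beta\in L}r(\alpha,\beta),&h<1.\end{cases}\tag{2.1}$$

The sequence $R_m=R(L_m)$ is nondecreasing and unbounded. Since $\prod_i(1+\alpha_i)\le m$ on $L_m$,

$$R_m\le m^{2\max(h,1)}.\tag{2.2}$$

For a probability measure $Q$ on the cube, set

$$\delta(Q,L)=\sup\Big\{\Big|\int u^2\,dQ-1\Big|:u\in\mathcal P_L,\ \int u^2\,dP_X=1\Big\}.$$

Thus $\delta_n(m)=\delta(P_X^{(n)},L_m)$. Finally, let $\omega(t)=t$ if $h\ne1$, and $\omega(t)=t+\{t\log^d(8+1/t)\}^{1/2}$ if $h=1$.

**Theorem 2.2.** *Under Assumption* P(i) *there are constants $c,C>0$, depending only on $a,b,d,c_0$, such that the following hold for every finite nonempty downward closed $L$.*

(a) *If $t>0$ and $D(Q,P_X)R(L)\le t$, then $\delta(Q,L)\le C\omega(t)$.*

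(b) *If $R(L)\ge C$ and $0<t\le1$, there is a probability measure $Q$ with $D(Q,P_X)R(L)\le t$ and $\delta(Q,L)\ge ct$.*

Call the family $(L_m)$ *regular of order $s$* if it has two properties:

- $R_{km}\le Ck^sR_m$ for all positive integers $k,m$.
- There is an integer $l$ such that, for all $m$, $\alpha\in L_m$ implies $2\alpha\in L_{lm}$.

Given positive numbers $D_n\to0$, call a sequence of designs *admissible* if $D(P_X^{(n)},P_X)=O(D_n)$.

**Theorem 2.3.** *Suppose that Assumption* P *holds.*

(a) *Let $\bar R_m\ge R_m$ satisfy $\bar R_{km}\le Ck^s\bar R_m$ for all $k,m$. If $D_n\bar R_{M_n}\to0$, every admissible sequence satisfies* (V), *and* (B$_\rho$) *for all $\rho>s$.*

(b) *Let the family be regular of order $s$, and fix $\rho>s$. Suppose that, for some $c>0$, $nD_n\ge c$ if $d=1$ and $nD_n\ge c(\log n)^{d-1/2}$ if $d\ge2$. Then the following are equivalent.*

1. *$D_nR_{M_n}\to0$.*
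2. *Every admissible sequence satisfies* (B$_\rho$).
3. *Every admissible sequence satisfies* (V).

The proofs are in Section 4.

## 3. Applications to examples

We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Proof of Example 1.** Here $L_m=\{0,\dots,m-1\}$, and both cases of (2.1) give $R_m\asymp m^{2h}$. The family is regular of order $2h$, with $l=2$. Apply Theorem 2.3(b) with $D_n=n^{-p}$. □

**Proof of Example 2.** The first claim follows from (2.2) and Theorem 2.3(a). The three families pass through the sets $H_N$, $N\ge1$, defined respectively by

- $\sum_i\alpha_i<N$;
- $\prod_i(1+\alpha_i)\le N$;
- $\max_i\alpha_i<N$, with at most one $\alpha_i$ nonzero.

Between $H_N$ and $H_{N+1}$, indices may be added in any order that preserves downward closure. The cardinalities are asymptotic to constant multiples of $N^d$, $N\log^{d-1}N$ and $N$.

In each case a fixed proportion of the indices have $\prod_i(1+\alpha_i)$ of maximal order, namely $N^d$, $N$ and $N$. This gives the column $h\ge1$.

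Let $h<1$. For total degree, $r(\alpha,\beta)\le N^{2hd}$, and this order is attained with $\alpha=\beta$ and all coordinates near $N/d$. For the other two families, $r(\alpha,\beta)\le\prod_i(1+\alpha_i)(1+\beta_i)\le N^2$. Equality holds for indices of degree $N-1$ on two different axes. This gives the second column.

The table yields the first regularity condition. The second follows because $\alpha\in H_N$ implies $2\alpha\in H_{2^dN}$, and $\#H_{2^d(N+1)}\le C\,\#H_N$. □

**Proof of Example 3.** Take $q=d=1$, $K=1$, $P_X$ uniform on $[0,1]$ and the trigonometric basis. For large $n$ let

$$N=\lfloor n^{1/2}\rfloor,\quad M_n=2N+1,\quad g=\frac{(\log n)^2}{N},\quad x_{ni}=g+(1-g)\frac{i-1/2}{n}.$$

Let $Q$ be uniform on $[g,1]$. Its density differs from 1 by $\{g/(1-g)\}^{1/2}$ in $L_2$, and $D(P_X^{(n)},Q)=1/(2n)$. Use Cauchy–Schwarz and $|\varphi_\nu|\le\sqrt2$ for $Q-P_X$, and integration by parts for $P_X^{(n)}-Q$. For $\theta\in\Lambda(2)$ this gives

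$$|\langle\theta,\varphi_\nu\rangle_0-(\theta,\varphi_\nu)_n|\le Cg^{1/2}\|\theta\|_0+Cn^{-1}(\nu\|\theta\|_0+\|\theta\|_2),$$

which is (1.1). With $1-\epsilon$ in place of $+1$, the sum in (1.2) is $O(N^{-\epsilon/2}\log n+N^{3/2}/n)\to0$. Cox's remaining assumptions hold, because evaluation is bounded on $\Lambda(2)$ and there are at least $M_n$ distinct points in $(0,1)$.

Let $T_N$ be the Chebyshev polynomial, and put $u=T_N\circ z\in\Lambda_{M_n}$, where

$$z(x)=\frac{2\cos(2\pi x-\pi g)+1-\cos\pi g}{1+\cos\pi g}.$$

On $[g,1]$ we have $|z|\le1$, so $(u,u)_n\le1$. Also $z(g/2)=1+2\tan^2(\pi g/2)\ge\cosh g$, so $u(g/2)\ge e^{Ng}/2$. Since $u(g/2)^2\le M_n\|u\|_0^2$, for every $\tau\ge0$,

$$E\|\theta_{nM_n}-E\theta_{nM_n}\|_\tau^2\ge\frac{\sigma^2}{n}\operatorname{tr}G_{nM_n}^{-1}\ge\frac{\sigma^2\|u\|_0^2}{n(u,u)_n}\ge\frac{\sigma^2e^{2(\log n)^2}}{4nM_n}.\qquad\square$$

## 4. Proof of main theorems

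The first proof uses the familiar passage from norm equivalence to least squares error bounds; see Gröchenig (2020). The dyadic treatment of the tail is as in Krieg and Ullrich (2021).

**Proof of Theorem 2.1.** (a) Put $\zeta=(\Pi_{nm}-\Pi_m)\theta=\Pi_{nm}(\theta-\Pi_m\theta)$. Then

$$(1-\delta_n(m))\|\zeta\|_0^2\le(\zeta,\zeta)_n=(\zeta,\theta-\Pi_m\theta)_n\le\gamma_n(m)(m+1)^{-\rho/2}\|\zeta\|_0\|\theta\|_\rho.$$

Now use $\|\zeta\|_\tau\le m^{\tau/2}\|\zeta\|_0$.

(b) The coefficient vector of $\theta_{nm}$ has covariance $\sigma^2n^{-1}G_{nm}^{-1}$. For a seminorm with matrix $W\ne0$, the ratio of the variance to its approximation is $\operatorname{tr}(WG_{nm}^{-1})/\operatorname{tr}W$. The extreme values of this ratio are the extreme eigenvalues of $G_{nm}^{-1}$. Since $\delta_n$ is nondecreasing, the claim follows.

(c) Write $M=M_n$, and let $\theta$ be a finite combination of basis functions. Split $\tilde\theta=\theta-\Pi_{kM}\theta$ into the parts with indices in $(2^jkM,2^{j+1}kM]$. By Assumption A(ii),

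$$(\tilde\theta,\tilde\theta)_n^{1/2}\le C\sum_{j\ge0}(2^jk)^{s/2}(2^jkM)^{-\rho/2}\|\theta\|_\rho\le Ck^{(s-\rho)/2}M^{-\rho/2}\|\theta\|_\rho.$$

In particular, evaluation at the design points extends continuously to $\Lambda(\rho)$.

Take $m\le M$ and $\zeta,\theta$ as in the definition of $\gamma_n(m)$. Since $\langle\zeta,\Pi_{kM}\theta\rangle_0=0$, we have $|(\zeta,\Pi_{kM}\theta)_n|\le\delta_n(kM)(m+1)^{-\rho/2}$. Cauchy–Schwarz for $(\zeta,\tilde\theta)_n$ then gives

$$\max_{m\le M}\gamma_n(m)\le\delta_n(kM)+Ck^{(s-\rho)/2}.$$

Let $n\to\infty$, then $k\to\infty$, and apply (a) and (b). □

The proof of Theorem 2.2 needs some preparation. Let $F$ be a finite sum of products of univariate Lipschitz functions. With $\partial_A=\prod_{i\in A}\partial/\partial x_i$, put

$$\|F\|_{\rm HK}=\sum_{A\subset\{1,\dots,d\}}\int|\partial_AF(x)|\prod_{i\notin A}w(x_i)\,dx.$$

We use the following form of the Koksma–Hlawka inequality for general measures [compare Götz (2002)]:

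$$\Big|\int F\,d(Q-P_X)\Big|\le2^dD(Q,P_X)\|F\|_{\rm HK}.\tag{4.1}$$

To verify it, apply in each coordinate the identity

$$f(x)=\int f\,d\mu+\int_0^1\big(\mu([0,y])-1\{x\le y\}\big)f'(y)\,dy.$$

A product of the kernels is a combination of at most $2^d$ indicators of boxes anchored at 0, with coefficients in $[-1,1]$. Integrating against $Q-P_X$ gives (4.1).

Let $p_k$ be the orthonormal polynomial of degree $k$ for $\mu$. For $f=\sum\hat f_kp_k$, put $|f|_e^2=\sum(k+1)^{2e}\hat f_k^2$. *Block $j$*, for $j\ge0$, is the span of the $p_k$ with $2^j\le k+1<2^{j+1}$. Let $\Phi(x)=\{x(1-x)w(x)\}^{1/2}$. The symbol $L_2$ without a measure refers to Lebesgue measure.

Consider linear maps $U$ from polynomials to Lipschitz functions with $\|Uf\|_{L_2(\mu)}\le C|f|_0$. Say that $U$ is of *type I with constant $\lambda\ge1$* if

$$\|\Phi\,(Uf)'\|_{L_2}\le C|f|_1,\qquad\|(Uf)/\Phi\|_{L_2}\le C\lambda|f|_{2h-1}.\tag{4.2}$$

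Say that it is of *type II* if there are functions $\pi_j\ge0$ with $\int\pi_j\,dx\le C$ such that, for $f$ in block $j$,

$$\sup|Uf|+\|(Uf)'\pi_j^{-1/2}\|_{L_2}\le C2^{jh}|f|_0.\tag{4.3}$$

Here $(Uf)'$ must vanish almost everywhere on $\{\pi_j=0\}$.

**Lemma 4.1.** (i) *If $h<1$, the identity is of type I with $\lambda=1$.*

(ii) *If $h>1$, the identity is of type II.*

(iii) *If $h=1$ and $0<\eta\le1/8$, the identity is a sum $T+S$, where $T$ is of type I with $\lambda=\log(1/\eta)$, $S$ is of type II, and $\|Sf\|_{L_2(\mu)}\le C\eta^{1/2}|f|_0$.*

*All constants $C$ depend only on $a$ and $b$.*

This is proved in the Appendix. In case (ii), put $\lambda=1$.

**Lemma 4.2.** *Let $U=U_1\otimes\dots\otimes U_d$, where each $U_i$ is the identity if $h\ne1$, and is $T$ or $S$ if $h=1$. For $L$ downward closed and $u\in\mathcal P_L$,*

$$\|(Uu)^2\|_{\rm HK}\le C\lambda^dR(L)\|u\|_{L_2(\mu^d)}^2.$$

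**Proof.** The products $\prod_ip_{\alpha_i}(x_i)$, $\alpha\in L$, form an orthonormal basis of $\mathcal P_L$ in $L_2(\mu^d)$. Let $Z$ be the set of coordinates in which Lemma 4.1 assigns type II. Decompose $u=\sum_ju_j$ orthogonally, according to the blocks $j=(j_i)_{i\in Z}$ in those coordinates.

By Leibniz' rule, $\|(Uu)^2\|_{\rm HK}$ is at most the sum of

$$\int|\partial_{A_1}Uu_j|\,|\partial_{A_2}Uu_k|\prod_{i\in A_3}w(x_i)\,dx\tag{4.4}$$

over $j$, $k$ and the $3^d$ ordered partitions $(A_1,A_2,A_3)$ of the coordinates. Distribute weights between the two factors as follows.

- For $i\in A_1\setminus Z$, multiply the first by $\Phi(x_i)$ and divide the second by it.
- For $i\in A_1\cap Z$, divide the first by $\pi_{j_i}(x_i)^{1/2}$ and multiply the second by it.
- For $i\in A_2$, do the same with the two factors, and $j$ and $k$, interchanged.
- For $i\in A_3$, give each factor the weight $w(x_i)^{1/2}$.

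Each weighted factor is now the image of $u_j$ or $u_k$ under a tensor product of univariate operators into $L_2$. These operators are bounded by (4.2), (4.3) and the $L_2(\mu)$ bound on $U_i$. Norms multiply under Hilbert tensor products. By Cauchy–Schwarz, (4.4) is therefore at most

$$C\lambda^dW_jW_k'\,\|u_j\|_{L_2(\mu^d)}\|u_k\|_{L_2(\mu^d)}.$$

Here $W_j$ is the maximum of $\prod_i(1+\alpha_i)^{e_i}$ over the $\alpha\in L$ belonging to $j$, and $W'_k$ is defined likewise with exponents $e_i'$. The pair $(e_i,e_i')$ is $(h,h)$ for $i\in Z$, is $(1,2h-1)$ for $i\in A_1\setminus Z$, and is $(2h-1,1)$ otherwise.

If $h<1$, then $Z$ is empty and there is only one $j$. Since $0\le2h-1<1$, we have $W_jW_j'\le R(L)$, as required.

If $h\ge1$, all exponents equal $h$. By Cauchy–Schwarz in $j$ and $k$, it suffices to prove $\sum_jW_j^2\le CR(L)$. For each $j$ choose a maximizing $\alpha$, and define $n_i$ by $2^{n_i}\le1+\alpha_i<2^{n_i+1}$. The box

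$$\{\beta:2^{n_i-1}<1+\beta_i\le2^{n_i}\text{ for all }i\}$$

lies in $L$ and contributes at least $c\prod_i2^{2hn_i}\ge c'W_j^2$ to (2.1). Different $j$ give disjoint boxes, which completes the proof. □

**Proof of Theorem 2.2(a).** For $h\ne1$, combine (4.1), Lemma 4.2 and Assumption P(i).

For $h=1$, we apply (4.1) only to the squares of certain pieces of $u$. Their cross products are controlled through the positivity of $Q$. Let $u\in\mathcal P_L$ with $\|u\|_{L_2(P_X)}=1$, and take $\eta=(8+1/t)^{-1}\le t$. Write $u=\sum_Zu^Z$, where $u^Z$ results from applying $S$ in the coordinates of $Z$ and $T$ in the others. By (4.1), Lemma 4.2 and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$,

$$\big|\|u^Z\|_{L_2(Q)}-\|u^Z\|_{L_2(P_X)}\big|\le C(t\lambda^d)^{1/2}\quad\text{for every }Z.$$

For $Z\ne\emptyset$, Lemma 4.1(iii) gives $\|u^Z\|_{L_2(P_X)}\le C\eta^{1/2}$. Each of these pieces thus has norm at most $C(t\lambda^d)^{1/2}$ for both measures. The triangle inequality in the two spaces yields

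$$\big|\|u\|_{L_2(Q)}-1\big|\le C(t\lambda^d)^{1/2}.$$

Hence $\delta(Q,L)\le C\{(t\lambda^d)^{1/2}+t\lambda^d\}$. This is at most $C\omega(t)$, because $t\lambda^d$ is bounded for $t\le1$ and $\lambda$ is bounded for $t\ge1$. □

The lower bounds for $h<1$ rest on an oscillating perturbation of $P_X$.

**Lemma 4.3.** *Let $h<1$ and $r=r(\alpha,\beta)\ge C$. There are polynomials $u,v$ of unit norm in $L_2(P_X)$, with coordinate degrees at most $\alpha$ and $\beta$ respectively, and a probability measure $Q$, such that*

$$\tfrac12P_X\le Q\le\tfrac32P_X,\qquad D(Q,P_X)\le C/r,\qquad\int uv\,d(Q-P_X)\ge c.$$

**Proof.** In coordinate $i$, apply Lemma A.1 of the Appendix with $N=1+\max(\alpha_i,\beta_i)$ and $N'=1+\min(\alpha_i,\beta_i)$. This gives $f_i,g_i,z_i$. Assign one of $f_i,g_i$ to $u$ and the other to $v$, as the degrees require, and take products over $i$.

The signed measure $d\Gamma=\prod_iz_i(x_i)\,d\mu^d$ satisfies $|\Gamma|\le\mu^d$ and $\int uv\,d\Gamma\ge c$. Its distribution function, and in particular its total mass $\Gamma_0$, is bounded in absolute value by $C/r$. Set

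$$Q=P_X+\tfrac14c_0(\Gamma-\Gamma_0P_X).$$

The first two claims follow at once. The norms of $u$ and $v$ are at most $C$, so the term containing $\Gamma_0$ changes the integral of $uv$ by $O(1/r)$. Normalizing $u$ and $v$ gives the third claim. □

**Proof of Theorem 2.2(b).** If $h<1$, apply Lemma 4.3 to a maximizing pair and use the measure $P_X+(t/C)(Q-P_X)$, with $C\ge1$. The conclusion follows because a symmetric bilinear form on a Hilbert space has the same norm as its quadratic form.

If $h\ge1$, let $x_0=(0,\dots,0)$ when $a\ge b$, and $x_0=(1,\dots,1)$ otherwise. By (A.1) and Assumption P(i),

$$\max_{0\ne u\in\mathcal P_L}\frac{u(x_0)^2}{\|u\|_{L_2(P_X)}^2}\asymp R(L).\tag{4.5}$$

Mix $P_X$ with a point mass at $x_0$ of weight $t/R(L)$. Then $\delta(Q,L)\ge t\{cR(L)-1\}/R(L)$, which suffices. □

**Proof of Theorem 2.3.** (a) Theorem 2.2 gives $\delta_n(kM_n)\le C\omega(Ck^sD_n\bar R_{M_n})$. Since $\omega(0+)=0$ and $\omega(t)\le C(1+t)$, Assumption A holds. Apply Theorem 2.1(c).

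(b) By (a), the first statement implies the other two. For the converse, suppose that $D_nR_{M_n}\ge c_1>0$ along a subsequence. We construct an admissible sequence that violates both properties.

Theorem 1 of Aistleitner, Bilyk and Nikolov (2018) states that, for every Borel probability measure on $[0,1]^d$ and every $n\ge2$, there are $n$ points with star discrepancy at most $C_dn^{-1}(\log n)^{d-1/2}$ from it. For $d=1$, quantiles give discrepancy at most $1/n$. Hence any probability measure can be approximated within $CD_n$ by a design of any size between $n/2$ and $n$. Off the subsequence, use such an approximation of $P_X$.

We shall fix a large integer $k$, and then a small $t<\min(c_1,1)$. For large $n$ in the subsequence, let $m$ be the largest integer such that $m'=l^km$ satisfies $D_nR_{m'}\le t$. Then $m\to\infty$ and $m'<M_n$, and $2^k\alpha\in L_{m'}$ for all $\alpha\in L_m$. Maximality and regularity give $1/R_m=O(D_n)$.

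We claim that there are a design and polynomials $u\in\Lambda_m$, $v\in\Lambda_{m'}$ with

$$D(P_X^{(n)},P_X)\le C/R_m,\quad\|u\|_0,\|v\|_0\le1,\quad\Pi_mv=0,\quad(u,v)_n\ge c.\tag{4.6}$$

In the two cases below, $c$ and $C$ do not depend on $k$, $t$ or $n$.

*Case 1: $h\ge1$.* By (4.5), $\kappa_m=\sum_{\nu\le m}\varphi_\nu(x_0)^2\asymp R_m$. The injection $\alpha\mapsto2^k\alpha$ multiplies each term of (2.1) with $\alpha\ne0$ by at least $2^{k-1}$. Thus $R_{m'}\ge2^{k-1}(R_m-1)$, and $k$ can be fixed so that $\kappa_{m'}\ge2\kappa_m$.

Let $u$ and $v$ be the normalizations of $\sum_{\nu\le m}\varphi_\nu(x_0)\varphi_\nu$ and $\sum_{m<\nu\le m'}\varphi_\nu(x_0)\varphi_\nu$. They are orthogonal, and $u(x_0)v(x_0)\ge\kappa_m$.

Place $\lceil n/R_m\rceil$ design points at $x_0$, and let the others approximate $P_X$ within $CD_n$. Since $1/n\le CD_n\le C/R_m$, the discrepancy bound in (4.6) holds. Theorem 2.2(a), applied to the other points and to $L_{m'}$, gives

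$$(u,v)_n\ge\kappa_m/R_m-C\omega(Ct).$$

This proves (4.6) for small $t$.

*Case 2: $h<1$.* Choose $\alpha,\beta\in L_m$ with $r(\alpha,\beta)=R_m$. After interchanging them if necessary, $\beta_i\ge\max(\alpha_i,1)$ for some $i$. Then $r(\alpha,2^k\beta)\ge2^{k-1}R_m$.

Lemma 4.3 for the pair $(\alpha,2^k\beta)$ supplies $u\in\Lambda_m$, $\tilde v\in\Lambda_{m'}$ and $Q$, with $D(Q,P_X)R_m\le C2^{-k}$. Put $v=\tilde v-\Pi_m\tilde v$. Theorem 2.2(a) gives

$$\int uv\,dQ=\int u\tilde v\,d(Q-P_X)-\int u\,\Pi_m\tilde v\,d(Q-P_X)\ge c-C2^{-k}.$$

Let the design approximate $Q$ within $CD_n$. The measure $Q$ satisfies Assumption P(i) with $c_0/2$, so Theorem 2.2(a) applies with $Q$ in place of $P_X$. Hence $(u,v)_n\ge c-C2^{-k}-Ct$, and (4.6) follows.

In both cases the resulting sequence is admissible. By (4.6), $\delta_n(M_n)\ge c$ along the subsequence, so (V) fails. Also $\delta_n(m)\le C$ by Theorem 2.2(a). Whenever $\Pi_{nm}$ is defined,

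$$c\le(u,v)_n=(u,\Pi_{nm}v)_n\le C\|(\Pi_{nm}-\Pi_m)v\|_0.$$

Since $\|v\|_\rho\le(l^km)^{\rho/2}$ with $k$ fixed, (B$_\rho$) fails at $\tau=0$. □

**Remark 4.1.** (a) Specially structured designs may allow a larger $M_n$ than their discrepancy alone guarantees.

(b) The converse for the variance concerns (V) in all seminorms. It does not assert failure in each single norm $\|\cdot\|_\tau$.

(c) We do not claim that the modulus $\omega$ is best possible when $h=1$. Its form does not affect the threshold in Theorem 2.3.

## Appendix

This appendix proves the univariate estimates used in Section 4. By (4.1.1), (4.3.3) and Theorem 7.32.2 of Szegő (1975),

$$|p_k(0)|\asymp(k+1)^{a-1/2},\qquad\sup_{[0,1/2]}|p_k|\le C(k+1)^{\max(a,1/2)-1/2}.\tag{A.1}$$

The same holds at the other endpoint with $b$ in place of $a$. The Jacobi differential equation gives

$$\|\Phi f'\|_{L_2}^2=\sum_kk(k+a+b-1)\hat f_k^2\le C|f|_1^2.\tag{A.2}$$

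If $\deg f<N$, then (A.1), Cauchy–Schwarz and Markov's inequality $\sup|f'|\le2N^2\sup|f|$ give

$$\sup|f|\le CN^h|f|_0,\qquad\sup|f'|\le CN^{h+2}|f|_0.\tag{A.3}$$

**Proof of Lemma 4.1.** Let $f_j$ be the component of $f$ in block $j$. We begin with an inequality of Hardy type. Suppose that $1/2<a\le1$. Put $e=2a-1$ and $J_i=(4^{-i-1},4^{-i}]\cap[0,1/2]$ for $i\ge0$. On $J_i$ we have $\Phi^{-2}\le C4^{ei}w$. By (A.1) and $\mu(J_i)\le C4^{-ai}$,

$$\|f_j1_{J_i}\|_{L_2(\mu)}\le C\min\{1,2^{-a(i-j)}\}|f_j|_0.$$

Let $g_j$ be functions with $|g_j|\le y_{i-j}$ on $J_i$. Then

$$\Big\|\Phi^{-1}\sum_jg_jf_j\Big\|_{L_2(J_i)}\le C\sum_j2^{e(i-j)}\min\{1,2^{-a(i-j)}\}\,y_{i-j}\,2^{ej}|f_j|_0.$$

Young's convolution inequality yields

$$\Big\|\Phi^{-1}\sum_jg_jf_j\Big\|_{L_2[0,1/2]}\le C|f|_e\sum_{k\in\mathbb Z}2^{ek}\min\{1,2^{-ak}\}\,y_k.\tag{A.4}$$

(i) The first inequality of (4.2) is (A.2). For the second, it suffices by symmetry to consider $[0,1/2]$. If $a\le1/2$, then $\Phi^{-2}\le Cw$ there. If $1/2<a<1$, use (A.4) with $g_j=1$ and $y_k=1$. The series converges because $0<e<a$, and $e\le2h-1$.

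(ii) Put $N=2^{j+1}$ and $J=[N^{-2},1-N^{-2}]$. Let $\pi_j=N^{2-2h}\Phi^{-2}$ on $J$, and $\pi_j=N^2$ elsewhere. Since $\Phi^{-2}\le C\{x(1-x)\}^{-h}$ and $h>1$, we have $\int\pi_j\le C$. For $f$ in block $j$, (A.2) and (A.3) give

$$\int f'^2/\pi_j\le N^{2h-2}\|\Phi f'\|_{L_2}^2+2N^{-4}\sup|f'|^2\le CN^{2h}|f|_0^2.$$

Together with (A.3), this is (4.3).

(iii) Cox's proof for his Example 1 cuts off a short interval at each endpoint. Here each block is cut off at its own scale. Let $\xi(x)$ be the distance from $x$ to the set of endpoints whose beta parameter equals 1. Define

$$\chi_j=(1-4^j\xi/\eta)_+,\qquad\pi_j=4^j\eta^{-1}1\{\xi<\eta4^{-j}\},\qquad Sf=\sum_j\chi_jf_j,\qquad T=I-S.$$

Then $\int\pi_j\le2$. On $\{\xi<1/8\}$ we have $w\le C$ and $\Phi^2\le C\xi$. By (A.3), almost everywhere,

$$|\chi_jf_j|\le C2^j|f_j|_0\,1\{\xi<\eta4^{-j}\},\qquad|(\chi_jf_j)'|\le C2^j|f_j|_0\,\pi_j.$$

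These bounds give (4.3) for $S$. Expanding the squares, they also give

$$\|Sf\|_{L_2(\mu)}^2\le C\eta\sum_{j,k}2^{-|j-k|}|f_j|_0|f_k|_0\le C\eta|f|_0^2,$$

$$\|\Phi(Sf)'\|_{L_2}^2\le C\sum_{j,k}4^{-|j-k|}2^{j+k}|f_j|_0|f_k|_0\le C|f|_1^2.$$

With (A.2), it follows that $T$ is bounded in $L_2(\mu)$ and satisfies the first inequality of (4.2).

For the second inequality, consider again $[0,1/2]$. If $a<1$, then $Tf=f$ there, and the argument of (i) applies. If $a=1$, use (A.4) with $g_j=1-\chi_j$ and $y_k=\min\{1,4^{-k}/\eta\}$. The series is

$$\sum_k\min\{2^k,1\}\min\{1,4^{-k}/\eta\}\le C\log(1/\eta).\qquad\square$$

**Lemma A.1.** *Let $h<1$, and let $N\ge N'\ge1$ be integers. There are polynomials $f,g$ of degrees less than $N,N'$ respectively, with $|f|_0,|g|_0\le1$, and a function $z$ with $|z|\le1$, such that*

$$\int fgz\,d\mu\ge c,\qquad\sup_x\Big|\int_0^xz\,d\mu\Big|\le\frac{C}{N(N')^{2h-1}}.$$

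**Proof.** By reflection we may assume that $a\ge b$. Put $x=\sin^2(t/2)$. Then $\cos kt$ is a polynomial of degree $k$ in $x$, and in the variable $t$ the density of $\mu$ is proportional to $\sin^{2a-1}(t/2)\cos^{2b-1}(t/2)$.

Suppose first that $a\ge1/2$, so that $h=a$. Let $g$ be the normalization of $\sum_{k<N'}p_k(0)p_k$. By (A.1) and (A.3), $g\ge c(N')^a$ for $0\le t\le t_0$, where $t_0\asymp1/N'$ and $t_0\le\pi/2$. With $k=N-N'$, take $f=g\cos kt$ and $z=1\{t\le t_0\}\cos kt$. Then

$$\int fgz\,d\mu\ge c\int_0^1\cos^2(kt_0y)\,y^{2a-1}\,dy\ge c'.$$

The last step holds because the integral is a positive continuous function of $kt_0$ with a positive limit at infinity.

On $[0,t_0]$ the density has supremum and total variation at most $C(N')^{1-2a}$. Estimating directly, and also by integration by parts, gives

$$\Big|\int_0^xz\,d\mu\Big|\le\frac{C(N')^{1-2a}}{\max(k,N')}\le\frac{2C(N')^{1-2a}}{N}.$$

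If $a<1/2$, then $h=1/2$. Take $g=1$, $f=\cos((N-1)t)$ and $z=f\,1\{\pi/3\le t\le2\pi/3\}$. The density is smooth and positive on this interval, and the same two arguments apply. □
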